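\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,fullpage}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{A Rate-Optimal Approach to Mode Detection in Survival Densities\\ under Arbitrary Independent Right Censoring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A second mode in a lifetime density may indicate a second population or a second cause of failure. Estimates computed from right-censored samples often show such modes, particularly where few subjects remain under observation. It is therefore important to decide which modes are real, and to know which ones the data could reveal at all.

\medskip

In this paper we construct a lower confidence bound for the number of modes, together with simultaneous statements about where the density rises and falls. They are valid for every sample size $N$, every lifetime density and every unknown distribution of the independent censoring times. Suppose that the density has $K<\infty$ modes, and let $\Delta_k$ be the squared Hellinger distance from the law of one censored observation to the laws generated by densities with at most $k<K$ modes. We prove that, for fixed error probabilities, more than $k$ modes are found once $N\Delta_k\geq C(K-k)\log N$. No smoothness, boundedness or follow-up condition is needed. For $K\leq N^a$ with $a<1/2$ and positive censoring times, this threshold is minimax optimal up to a constant, even if the censoring distribution is known.

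\medskip

We also obtain a Hellinger guarantee for the location of the modes. Finally, we show that the method gains something even with complete data: it detects a sequence of bimodal densities with $N\Delta_1\geq c\log^2N$ for which the multiscale statistic of D\"umbgen and Walther is asymptotically no larger than under uniformity.
\end{abstract}

\section{Introduction}

One of the main reasons for estimating a survival density, and not only a survival curve, is to see its modes. Schnaidt Grez and Vidakovic \cite{SV} proposed a wavelet density estimator for randomly censored data, and presented its ability to recover modes as a principal practical advantage. In data on patients with liver metastases, their estimate retains peaks that other smoothers flatten. This leaves two questions open. Which of the peaks can be asserted with a prescribed confidence? And how pronounced must a mode be, given the censoring, before any method can find it?

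\medskip

Bounds on the $\mathbb{L}_2$ risk answer neither question, because arbitrarily small perturbations of a density create new modes. For the same reason, only lower confidence bounds on the number of modes are possible \cite{Donoho}. Censoring adds a further difficulty. The density of the observed deaths is the lifetime density multiplied by an unknown decreasing function, so it can have valleys that the lifetime density does not have. Dividing by an estimate of that function is unstable when follow-up is poor.

\medskip

Let $X_1,\dots,X_N$ be independent lifetimes with density $f$ on $(0,\infty)$, survival function $S$ and hazard rate $\lambda=f/S$. The censoring times $T_1,\dots,T_N$ are independent of each other and of the lifetimes, and have an arbitrary common distribution $G$ on $[0,\infty]$. We observe $Y_i=\min(X_i,T_i)$ and $\delta_i=\one_{\{X_i\leq T_i\}}$.

\medskip

In this paper we answer both questions with one explicit procedure, whose only inputs are the data and the confidence level. Proposition \ref{p1} gives its finite-sample validity. The main result is Proposition \ref{p2}. If $f$ has finitely many modes, then with high probability all the modes that the procedure misses can be erased from $f$, at a cost of order $\log N/N$ per mode in the squared Hellinger distance between the laws of $(Y,\delta)$. The constant depends on neither $f$ nor $G$. Proposition \ref{p3} shows that both the logarithm and the linear dependence on the number of missed modes are necessary, when there are at most $N^a$ modes with $a<1/2$. Proposition \ref{p4} compares the procedure with a standard multiscale method for complete data.

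\subsection{Overview of earlier work on modes}

For complete data, classical tests of multimodality are due to Silverman \cite{Silverman} and to Hartigan and Hartigan \cite{HH}. Donoho \cite{Donoho} obtained lower confidence bounds by minimizing the number of modes over a Kolmogorov neighborhood of the empirical distribution. Hengartner and Stark \cite{HS} and Davies and Kovac \cite{DK} used related neighborhoods to construct confidence envelopes and estimators with few modes.

\medskip

The closest work is that of D\"umbgen and Walther \cite{DW}. For complete data, they give simultaneous finite-sample statements about the increases and decreases of a density or a failure rate. For densities they prove optimality, with a sharp constant at small scales, against alternatives described by a lower bound on the slope over an interval. Schmidt-Hieber, Munk and D\"umbgen \cite{SMD} developed multiscale inference for deconvolution. More recently, Henneuse \cite{Henneuse} studied the recovery of modes by persistence, and Paul and Kuchibhotla \cite{PK} constructed finite-sample confidence sets for a single mode. The accuracy guarantees in these last two papers use regularity conditions on the density.

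\medskip

For censored data, Barlow and Proschan \cite{BP} observed that the total time on test gives exact tests for a constant failure rate. Marron and de U\~na-\'Alvarez \cite{MU} adapted the exploratory SiZer method, which relies on approximate pointwise distributions, to censored density and hazard estimation. We know of no earlier finite-sample method for the modes of a censored density with a matching lower bound. We also know of no earlier guarantee like Proposition \ref{p2} for complete data.

\medskip

Several of our tools have a history. The Hellinger benchmark follows Donoho and Liu \cite{DL}, and Compton and Valiant \cite{CV} study when it can be attained in location problems. The exponential spacings are those of \cite{BP}. Blocks of geometrically growing size were used for monotone densities by Birg\'e \cite{Birge}. Cancelling a peak against an adjacent valley is the basic step of topological simplification \cite{ELZ}. We also use the Hellinger process \cite{JS} and the second-moment method for lower bounds \cite{IS}.

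\subsection{About tangent levels}\label{tangent}

Censored data give direct access to the hazard rate, but the modes of $\lambda$ are not those of $f$. We connect the two through the \emph{tangent level}
\begin{equation}
m(t)=t+\frac{S(t)}{f(t)}=t+\frac1{\lambda(t)},
\end{equation}
with $m(t)=\infty$ and $\lambda(t)=0$ when $f(t)=0$. This is the time at which the tangent to the survival curve at $t$ reaches zero, that is, the Newton map of $S$. The function $m$ falls where $f$ rises and rises where $f$ falls (Lemma \ref{l1} in the appendix). Moreover, for $t<\theta$,
\begin{equation}
m(t)<\theta\quad\Longleftrightarrow\quad \lambda(t)>\lambda_\theta(t):=\frac1{\theta-t}.
\end{equation}
Here $\lambda_\theta$ is the hazard rate of the uniform distribution on $(0,\theta)$. The shape of $f$ can therefore be learned from one-sided comparisons between $\lambda$ and a known family of hazard rates, without estimating $S$ or $G$.

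\section{Mode detection for right-censored data using tangent levels}

\subsection{Problem statement and definitions}

A \emph{pattern of order} $k\geq1$ is a list $\sigma=(a_1,\dots,a_{2k-1})$ with
\[
0=a_0\leq a_1\leq\dots\leq a_{2k-1}<a_{2k}=\infty .
\]
The possibly empty interval $(a_{i-1},a_i)$ is called \emph{rising} for odd $i$ and \emph{falling} for even $i$. A density \emph{follows} $\sigma$ if it has a version that is nondecreasing on each rising interval and nonincreasing on each falling one.

The \emph{number of modes} $K(f)$ is the least order of a pattern that $f$ follows, and is infinite if there is none. Thus a flat top counts once, a maximum at the origin counts, and jumps and poles are allowed. A density is unimodal with mode $x$ if it follows the pattern $(x)$.

\medskip

If $\tilde f$ is another density, with survival function $\tilde S$, the squared Hellinger distance between the two laws of $(Y,\delta)$ under the same $G$ is
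\begin{equation}\label{hell}
H^2(f,\tilde f)=\int_0^\infty\Big(\sqrt{f(t)}-\sqrt{\tilde f(t)}\Big)^2\,\PP(T\geq t)\,dt+\int\Big(\sqrt S-\sqrt{\tilde S}\Big)^2dG .
\end{equation}
Define
\[
\Delta(\sigma)=\inf\{H^2(f,\tilde f):\tilde f\text{ follows }\sigma\},\qquad
\Delta_k=\inf\{H^2(f,\tilde f):K(\tilde f)\leq k\}.
\]
Both quantities depend on $f$ and $G$.

\subsection{Construction of the procedure from partially observed data}

\subsubsection{Spacings and blocks}

Let $R(t)=\#\{i:Y_i\geq t\}$. Let $D_1<\dots<D_M$ be the observed death times, and put $D_0=0$ and $D_{M+1}=\infty$. The intervals $I_i=(D_{i-1},D_i)$, $1\leq i\leq M+1$, are the \emph{spacings}. Those with $i\leq M$ are \emph{complete}.

\medskip

Given a run of $n\geq1$ consecutive indices, let $d\geq0$ be the largest integer with $3\cdot2^d-2\leq n$. Cut the run into $2d+1$ consecutive \emph{blocks} of sizes
\begin{equation}\label{blocks}
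1,\ 2,\ \dots,\ 2^{d-1},\quad n-2(2^d-1),\quad 2^{d-1},\ \dots,\ 2,\ 1 .
\end{equation}
For $d=0$ there is a single block, and an empty run has none. We write $|B|$ for the size of a block $B$. We also use $B$ for the union of the corresponding spacings.

\medskip

Let $E_1,\dots,E_{N+1}$ be independent standard exponential variables, put $E(B)=\sum_{i\in B}E_i$, and define
\begin{equation}
Z=\max_{\text{runs in }\{1,\dots,N+1\}}\ \sum_{B}\Big(\sqrt{E(B)}-\sqrt{|B|}\Big)^2 ,
\end{equation}
where the sum is over the blocks of the run. For $\alpha\in(0,1)$, let $q$ be the $(1-\alpha)$-quantile of $Z$. It depends only on $N$ and $\alpha$.

\subsubsection{Local tests}

Let $J\subset(0,\infty)$ be a nonempty open interval. For finite $\theta\geq\sup J$, let $A_\theta$ be the observable measure $R(t)\lambda_\theta(t)\,dt$ on $J$, and put
\begin{equation}
V^+(J,\theta)=\sum_B\Big(\sqrt{|B|}-\sqrt{A_\theta(B)}\Big)_+^2,\qquad
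V^-(J,\theta)=\sum_B\Big(\sqrt{A_\theta(B\cap J)}-\sqrt{|B|}\Big)_+^2 .
\end{equation}
The first sum uses the run of complete spacings contained in $J$. The second uses the run of all spacings that meet $J$. For $\theta\in(0,\infty)$, we say that
\begin{enumerate}[(i)]
\item $J$ is \emph{high at} $\theta$ if $\theta\geq\sup J$ and $V^+(J,\theta)>q$;
\item $J$ is \emph{low at} $\theta$ if $\theta<\sup J$, or if $\theta\geq\sup J$ and $V^-(J,\theta)>q$.
\end{enumerate}
A high interval contains too many deaths for the hazard $\lambda_\theta$, which indicates that $m<\theta$ somewhere in it. A low interval indicates that $m>\theta$ somewhere in it. For $\theta<\sup J$ this is automatic, since $m(t)\geq t$. An interval that is high at $\theta$ is high at every larger level, and one that is low at $\theta$ is low at every smaller level.

\subsubsection{Confidence statements}

Let $J$ lie to the left of $J'$, meaning $\sup J\leq\inf J'$. The pair $(J,J')$ is a \emph{certified descent} if, at some common level, $J$ is high and $J'$ is low. It is a \emph{certified ascent} if, at some common level, $J$ is low and $J'$ is high. The procedure has three outputs.

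\begin{enumerate}[(i)]
\item The bound $\hat K$ is the largest $p\geq1$ for which there are intervals $J_1,\dots,J_{2p-1}$, ordered from left to right, such that $(J_i,J_{i+1})$ is a certified descent for odd $i$ and a certified ascent for even $i$.
\item A pattern is \emph{rejected} if one of its rising intervals contains a certified descent, or one of its falling intervals contains a certified ascent.
\item The set $\hat\Theta$ consists of the $x\geq0$ for which the pattern $(x)$ is not rejected. It is an interval, possibly empty.
\end{enumerate}

\paragraph*{Remark}
To compute $\hat K$, it suffices to use intervals with endpoints among $D_0,\dots,D_M$. Indeed, shrink each high interval of a chain to the hull of the complete spacings it contains, and enlarge each low interval to the hull of the spacings it meets. This preserves the chain. For each of these $O(M^2)$ intervals, the two critical levels are found by a monotone search in $\theta$. Then $\hat K$ is obtained from a longest path in an acyclic graph with $O(M^2)$ vertices.

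\subsection{Statistical properties when $G$ is unknown}

\subsubsection{Finite-sample validity}

\begin{proposition}\label{p1}
For every $N$, every density $f$ and every $G$, with probability at least $1-\alpha$ we have $\hat K\leq K(f)$ and no pattern followed by $f$ is rejected. In particular, if $f$ is unimodal, then on this event $\hat\Theta$ contains all its modes.
\end{proposition}

The proof is in Appendix \ref{ap1}.

\subsubsection{Detection threshold}

\begin{proposition}\label{p2}
There is an absolute constant $C$ with the following property. Let $\beta\in(0,1)$ and $L=\log(2N/(\alpha\beta))$. For every $N$, every $G$ and every density $f$ with $K=K(f)<\infty$, the following statements hold together with probability at least $1-\beta$.
\begin{enumerate}[(a)]
\item For every $k$ with $\hat K\leq k\leq K$,
\begin{equation}\label{main}
N\Delta_k\leq C\,(K-k)\,L .
\end{equation}
\item For every $k\geq1$ and every pattern $\sigma$ of order $k$ that is not rejected,
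\begin{equation}
N\Delta(\sigma)\leq C\,(K+k)\,L .
\end{equation}
\end{enumerate}
Consequently, if $1\leq k<K$ and $N\Delta_k>C(K-k)L$, then $\PP(\hat K>k)\geq1-\beta$.
\end{proposition}

The proof is in Appendix \ref{ap2}.

\paragraph*{Remarks}
\begin{enumerate}[(i)]
\item The density may be unbounded, discontinuous, zero on intervals or heavy-tailed. The censoring distribution may have atoms, and follow-up may end long before the lifetimes do. Both $f$ and $G$ may depend on $N$. The procedure does not use $K$.
\item For unimodal $f$, part (b) says that, with probability at least $1-\beta$,
\begin{equation}\label{modeset}
\hat\Theta\subset\{x:\ N\Delta((x))\leq 2CL\}.
\end{equation}
\end{enumerate}

\subsection{Limits of detection when $G$ is known}

The tests in the next statement may be randomized and may depend on $G$. Their level is required only under that $G$.

\begin{proposition}\label{p3}
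\begin{enumerate}[(a)]
\item For every $f$ and $G$, a level $\alpha$ test of the hypothesis of at most $k$ modes has power at most $\alpha+\sqrt{N\Delta_k}$ at $f$. The same holds for the hypothesis that the density follows $\sigma$, with $\Delta(\sigma)$ in place of $\Delta_k$.
\end{enumerate}
For each $a\in(0,1/2)$ there are $c>0$, $N_0$ and a sequence $\eta_N\to0$ such that the following hold for all $N\geq N_0$ and all $G$ with $\PP(T>0)=1$.
\begin{enumerate}[(a)]
\setcounter{enumi}{1}
\item Let $1\leq k<K\leq N^a$. Every level $\alpha$ test of the hypothesis of at most $k$ modes has power at most $\alpha+\eta_N$ at some $f$ with $K(f)=K$ and
\[
N\Delta_k\geq c\,(K-k)\log N .
\]
\item Every level $\alpha$ test of the hypothesis that the density is unimodal with mode $0$ has power at most $\alpha+\eta_N$ at some unimodal $f$ with $N\Delta((0))\geq c\log N$.
\end{enumerate}
\end{proposition}

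The proof is in Appendix \ref{ap3}.

\paragraph*{Remarks}
\begin{enumerate}[(i)]
\item Fix $\alpha$ and $\beta$ with $\alpha+\beta<1$. Under the conditions of (b), Propositions \ref{p1}--\ref{p3} show that the minimax squared Hellinger separation between $k$ and $K$ modes is of exact order $(K-k)\log N/N$. One procedure attains it for all such $k$, $K$ and $G$.
\item There is also a comparison at each individual pair $(f,G)$ with $k<K(f)=K<\infty$. Suppose that some level $\alpha$ test of at most $k$ modes, designed with knowledge of $f$ and $G$, has power $\alpha+\eta$ at $f$ with $n$ observations, where $\eta>0$. By (a), $\Delta_k\geq\eta^2/n$. Our procedure therefore has power at least $1-\beta$ once $N>C\eta^{-2}(K-k)\,nL$.
\item Part (c) shows that the logarithm in (\ref{modeset}) cannot be removed.
\end{enumerate}

\section{Examples}

The abstract distances in Proposition \ref{p2} are easy to bound in concrete situations.

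\begin{enumerate}
\item \textbf{A valley.} Suppose that $\sqrt{f(y\pm r)}\geq\sqrt{f(y)}+v$ for $x+r<y<x+2r$, where $v>0$. If $\tilde f$ rises and then falls on $(x,x+3r)$, then $\tilde f(y)\geq\min\{\tilde f(y-r),\tilde f(y+r)\}$ for almost all such $y$. The values of $(\sqrt f-\sqrt{\tilde f})^2$ at $y-r$, $y$ and $y+r$ therefore add up to at least $v^2/2$. Hence
\begin{equation}\label{valley}
\int_x^{x+3r}\Big(\sqrt f-\sqrt{\tilde f}\Big)^2\geq\frac{rv^2}{2}.
\end{equation}
If $f$ is bimodal, its second mode is thus found with probability at least $1-\beta$ once $N\,\PP(T\geq x+3r)\,rv^2>2CL$. For the exponential censoring used in \cite{SV}, with rate $\kappa$, the censoring factor is $e^{-\kappa(x+3r)}$.

\item \textbf{The location of a peak.} Let $f$ be unimodal with mode $x_0>3r_0$, and let $p=\PP(T\geq x_0+3r_0)>0$. Suppose that, for some $v,s>0$,
\[
\sqrt{f(x_0\pm y)}-\sqrt{f(x_0\pm(y+r))}\geq vr^s\qquad(0<r\leq r_0,\ r<y<2r).
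\]
Pairing points at distance $r$ as above gives $\Delta((x))\geq pv^2r^{2s+1}/2$ whenever $|x-x_0|\geq3r$. By (\ref{modeset}), for large $N$ the length of $\hat\Theta$ is at most a constant times $(L/(Np))^{1/(2s+1)}$, with probability at least $1-\beta$. The exponent $s$ need not be known. A smooth nondegenerate peak has $s=2$.

\item \textbf{A mode after the end of follow-up.} Let $T\leq\tau$ almost surely, and let $f$ be unimodal with a mode beyond $\tau$. Fix $s<s'<\tau$ with $f(s)>0$ and $\PP(T\geq s')>0$, and fix $\theta>m(s)$. On $(s,s')$ we have $m<\theta$, and $\int_s^{s'}R\,(\sqrt\lambda-\sqrt{\lambda_\theta})^2$ grows linearly in $N$. By Lemma \ref{l3} in the appendix, applied with $\beta=1/N$, this interval is high at $\theta$ with probability tending to one. Every interval to the right of $\theta$ is low at $\theta$, so in that case $\hat\Theta\subset[0,\theta]$. We obtain a finite upper confidence limit for a mode that lies after all the observations. The reason is that the surviving mass cannot sustain a rising density beyond time $\theta$.
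\end{enumerate}

\section{Comparison with a multiscale procedure for complete data}

Consider uncensored observations in $(0,1)$, ordered as $0=x_0<x_1<\dots<x_N<x_{N+1}=1$. For $j-i\geq2$ put
\[
W_{ij}=\sqrt{\frac3{j-i-1}}\sum_{i<l<j}\Big(2\,\frac{x_l-x_i}{x_j-x_i}-1\Big),\qquad
W_N=\max_{i,j}\Big\{|W_{ij}|-\gamma\Big(\frac{j-i}{N+1}\Big)\Big\},
\]
where $\gamma(u)=\sqrt{2\log(e/u)}$. The procedure of \cite{DW} reports an increase or a decrease only if $W_N$ exceeds its $(1-\alpha)$-quantile under the uniform distribution. We use one result from that paper: for uniform samples, $W_N$ is bounded in probability as $N\to\infty$.

\begin{proposition}\label{p4}
Suppose there is no censoring, and fix $\alpha$. There are a constant $c>0$ and, for all large $N$, bimodal densities $f_N$ on $(0,1)$ with $N\Delta_1\geq c\log^2N$, such that $\PP(\hat K\geq2)\to1$ while
\[
W_N(X_1,\dots,X_N)\leq W_N(U_1,\dots,U_N)+o_{\PP}(1).
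\]
Here $U_i=\int_0^{X_i}f_N$, $1\leq i\leq N$, is a uniform sample.
\end{proposition}

The proof is in Appendix \ref{ap4}.

\paragraph*{Remark}
The evidence for the valley of $f_N$ is spread evenly over a number of scales of order $\log N$. The statistic $W_N$ examines one scale at a time, whereas $V^\pm$ add the evidence over the scales in (\ref{blocks}). We do not claim that our procedure dominates that of \cite{DW}. Their calibration avoids the logarithm for broad features and gives a sharp constant for their class of alternatives.

\section{Conclusions and Discussion}

We have shown that modes of a survival density can be asserted with finite-sample confidence under any independent right censoring. For densities with finitely many modes, one quantity governs detection up to a factor $(K-k)\log N$: the Hellinger distance $\Delta_k$ between the laws of the observations. In the range covered by Proposition \ref{p3} this factor cannot be improved, and knowing the censoring distribution does not reduce its order. The procedure can be used alongside an estimator such as that of \cite{SV}, to determine how many of its peaks are supported by the data and where they can lie.

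\medskip

There are some limitations. Optimality is proved only up to constants, and the constant $C$ given by our proof is very large, although it plays no part in the procedure itself. We have not studied numerical performance. The lower bound does not cover densities with about $\sqrt N$ modes or more, and we do not claim that the factor $K+k$ in Proposition \ref{p2}(b) is the best possible.

\appendix

\section{Derivation of the tangent-level tests}

For a function $w$ with $t\leq w(t)\leq\infty$, write $\lambda_w(t)=1/(w(t)-t)$. Thus $\lambda_m=\lambda$.

\begin{lemma}\label{l1}
\begin{enumerate}[(a)]
\item If $f$ is monotone on an interval, then $m$ is monotone there in the opposite direction.
\item Let $\lambda_w$ be integrable on $(0,t_0)$, and put $S_w(t)=\exp(-\int_0^t\lambda_w)$ and $f_w=\lambda_wS_w$. If $w$ is monotone on an open subinterval of $(0,t_0)$, then $f_w$ is finite and monotone there in the opposite direction.
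\end{enumerate}
\end{lemma}

\begin{proof}
Let $s<t$ be points of the interval.

(a) If $f$ is nonincreasing and $f(t)>0$, then $S(s)-S(t)\leq(t-s)f(s)$. Hence
\[
m(s)\leq t+S(t)/f(s)\leq m(t).
\]
If $f$ is nondecreasing and $f(s)>0$, these inequalities are reversed. In the remaining cases the value of $m$ that is claimed to be the larger one is $\infty$.

(b) First, $w(t)>t$. Indeed, suppose that $w(t)=t$. A nonincreasing $w$ would then violate $w(x)\geq x$ to the right of $t$. A nondecreasing $w$ would give $\lambda_w(x)\geq1/(t-x)$ to the left of $t$, contradicting integrability.

If $w$ is nondecreasing and $w(t)<\infty$, then
\[
\int_s^t\lambda_w\geq\int_s^t\frac{dx}{w(t)-x}=\log\frac{w(t)-s}{w(t)-t},
\qquad\text{so}\qquad
f_w(t)\leq\frac{S_w(s)}{w(t)-s}\leq f_w(s).
\]
If $w$ is nonincreasing and $w(t)<\infty$, all these inequalities are reversed. If $w(t)=\infty$, then $f_w(t)=0$, and in the nonincreasing case $f_w(s)=0$ as well.
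\end{proof}

Let $A$ be the measure $R(t)\lambda(t)\,dt$. Part (a) of the next lemma is the classical property of the total time on test \cite{BP}.

\begin{lemma}\label{l2}
\begin{enumerate}[(a)]
\item The sample and $E_1,\dots,E_{N+1}$ can be realized on one probability space so that $A(I_i)=E_i$ for $i\leq M$ and $A(I_{M+1})\leq E_{M+1}$.
\item For $x>0$, $\PP(Z>x)\leq3(N+1)^6e^{-x/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put $\Lambda=-\log S$. The variables $\Lambda(X_i)$ are standard exponential, and
\[
A((0,t])=\sum_i\min\{\Lambda(X_i),\Lambda(T_i),\Lambda(t)\}.
\]
Condition on the $T_i$ and use $\Lambda$ as the clock. We then have $N$ independent standard exponential lifetimes with fixed censoring times and, almost surely, the same indicators $\delta_i$. The measure $A$ is their total time on test.

By lack of memory, such a sample can be generated as follows. Let the total time on test accumulate, and withdraw each unit at its censoring time. Whenever the total reaches one of the sums $E_1+\dots+E_i$, kill a unit chosen uniformly among those at risk. Stop when no unit is left. This construction has the stated properties.

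(b) Let $n=|B|$. Chernoff's bound for either tail of $E(B)$ at the point $y$ has exponent
\[
y-n-n\log(y/n)\geq(\sqrt y-\sqrt n)^2 ,
\]
where we used $\log u\leq2(\sqrt u-1)$. Hence $\xi=(\sqrt{E(B)}-\sqrt n)^2$ satisfies $\PP(\xi>x)\leq2e^{-x}$, and so $\EE e^{\xi/2}\leq3$. The $2d+1$ blocks of a run are independent, and $3^{2d+1}\leq3(N+1)^4$ because $2^d\leq N+1$. Apply Markov's inequality and sum over the at most $(N+1)^2$ runs.
\end{proof}

From now on we work on the probability space of Lemma \ref{l2}(a).

\section{Proof of Proposition \ref{p1}}\label{ap1}

Assume that $Z\leq q$. This event has probability at least $1-\alpha$.

If $\theta\geq\sup J$ and $m\geq\theta$ almost everywhere on $J$, then $A_\theta(B)\geq A(B)=E(B)$ for every block in $V^+$. Hence $V^+(J,\theta)\leq Z\leq q$. If $m\leq\theta$ almost everywhere on $J$, then $\theta\geq\sup J$, and $A_\theta(B\cap J)\leq A(B)\leq E(B)$ for every block in $V^-$. Hence $V^-(J,\theta)\leq q$. Therefore, for all $J$ and $\theta$ at once,
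\begin{align*}
J\text{ is high at }\theta&\ \Longrightarrow\ m<\theta\text{ on a subset of $J$ of positive measure},\\
J\text{ is low at }\theta&\ \Longrightarrow\ m>\theta\text{ on a subset of $J$ of positive measure}.
\end{align*}

Let $f$ follow a pattern $\sigma$ of order $k$, and take the corresponding version of $f$. By Lemma \ref{l1}(a), $m$ is nonincreasing on each rising interval, so such an interval contains no certified descent. Likewise no falling interval contains a certified ascent. Thus $\sigma$ is not rejected.

Now suppose that there is a chain $J_1,\dots,J_{2p-1}$ with $p>k$. By the two implications, we can choose points $t_i\in J_i$, none of them in $\sigma$, such that
\[
m(t_{2i})>\max\{m(t_{2i-1}),m(t_{2i+1})\}\qquad(1\leq i<p).
\]
Since $p>k$, two consecutive odd-numbered points $t_{2i-1}$ and $t_{2i+1}$ lie in the same interval $(a_{2j-2},a_{2j})$. On this interval $m$ first falls and then rises, which contradicts the last display. Hence $\hat K\leq k$. \qed

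\section{Proof of Proposition \ref{p2}}\label{ap2}

We construct a tube around $m$ with two properties. Every function inside the tube gives a law close to that of the data, and every level beyond the tube is certified by the tests. We then look inside the tube for a function of the required shape. Throughout, $f$ is a version that follows a fixed pattern of order $K$.

\subsection*{A good event}

Put $\ell=2\log(6(N+1)^6/(\alpha\beta))$, so that $1\leq\ell\leq18L$. By Lemma \ref{l2}(b), $q\leq\ell$ and $\PP(Z>\ell)\leq\beta/2$. Since $H^2\leq2$ and $\Delta_K=0$, we may assume that $N\geq8\ell$.

Let $h(t)=\PP(Y\geq t)$ and $t_0=\sup\{t\geq0:Nh(t)\geq8\ell\}$. Then $t_0<\infty$, and since $h$ is left-continuous,
\begin{equation}\label{t0}
S(t_0)>0,\qquad N\,\PP(Y>t_0)\leq8\ell .
\end{equation}
If $t_0=0$, then $H^2\leq2\PP(T>0)\leq16\ell/N$ for every $\tilde f$, and there is nothing to prove. So let $t_0>0$. We claim that, with probability at least $1-\beta/2$,
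\begin{equation}\label{risk}
R(t)\geq Nh(t)/4\qquad\text{for all }t<t_0 .
\end{equation}
By the quantile transformation we may take $R(t)\geq\#\{i:U_i<h(t)\}$ with independent uniform $U_i$. For each $j\geq0$ with $x_j=2^j\cdot8\ell\leq N$, Chernoff's bound gives $\#\{i:U_i<x_j/N\}\geq x_j/2$ except with probability $e^{-2^j\ell}$. These inequalities imply (\ref{risk}), and $\sum_je^{-2^j\ell}\leq2e^{-\ell}\leq\beta/2$.

From now on we assume (\ref{risk}) and $Z\leq\ell$. The rest of the proof is deterministic. For $J\subset(0,t_0)$, define the \emph{cost} of a function or constant $w$ by
\[
\rho(J,w)=\int_JR\,\big(\sqrt\lambda-\sqrt{\lambda_w}\big)^2dt .
\]

\subsection*{Power of the local tests}

\begin{lemma}\label{l3}
There is an absolute constant $C_0$ with the following property. Let $m$ be monotone on an open interval $J\subset(0,t_0)$, let $\sup J\leq\theta<\infty$, and suppose that $\rho(J,\theta)>C_0\ell$. If $m<\theta$ on $J$, then $J$ is high at $\theta$. If $m>\theta$ on $J$, then $J$ is low at $\theta$.
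\end{lemma}

\begin{proof}
Assume that the relevant statistic, $V^+$ in the first case and $V^-$ in the second, is at most $q\leq\ell$. We bound the cost using the blocks of that statistic.

On $J$, let $\mu$ be the larger and $\nu$ the smaller of the measures $A$ and $A_\theta$. Thus $\mu=A$ in the first case and $\mu=A_\theta$ in the second. The function $\phi=1-d\nu/d\mu$ takes values in $[0,1]$, and in the two cases it equals
\begin{equation}\label{phi}
\frac{|m(t)-\theta|}{\theta-t}\qquad\text{and}\qquad\frac{|m(t)-\theta|}{|m(t)-\theta|+(\theta-t)}
\end{equation}
respectively. The second expression is $1$ if $m(t)=\infty$. Also
\[
\rho(J,\theta)=\int_J(1-\sqrt{1-\phi})^2d\mu\leq\int_J\phi^2d\mu .
\]

\emph{Properties of the blocks.} The middle block in (\ref{blocks}) has size in $[2^d,4\cdot2^d)$. So the sizes of neighboring blocks differ by a factor of at most $8$. A block with $|B|\geq4$ is neither first nor last, and is followed by at least $|B|/8$ spacings of the run. Such a block therefore lies in $J$ and consists of complete spacings. Each later spacing begins at a death, so $R\geq|B|/8$ on $B$.

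From $Z\leq\ell$ in the first case, and from $V^-\leq\ell$ in the second,
\begin{equation}\label{b1}
\sum_B\Big(\sqrt{\mu(B\cap J)}-\sqrt{|B|}\Big)_+^2\leq\ell .
\end{equation}
Call $B$ \emph{large} if $|B|\geq4\ell$. For large blocks $\mu(B)\geq A(B)=E(B)$, so (\ref{b1}) and $Z\leq\ell$ give
\begin{equation}\label{b2}
|B|/4\leq\mu(B)\leq9|B|/4,\qquad\int_B\lambda_\theta\,dt\leq\int_B\frac{d\mu}R\leq18 .
\end{equation}
Next,
\[
\sqrt{\mu(B)}-\sqrt{\nu(B)}\leq\big(\sqrt{\mu(B)}-\sqrt{|B|}\big)_++\big(\sqrt{|B|}-\sqrt{\nu(B)}\big)_+ .
\]
Over the large blocks, the squares of one term on the right sum to at most $Z$, and those of the other to at most $V^\pm$. Hence
\begin{equation}\label{b3}
\sum_{B\text{ large}}\Big(\sqrt{\mu(B)}-\sqrt{\nu(B)}\Big)^2\leq4\ell .
\end{equation}

\emph{Blocks with $|B|<32\ell$.} Their sizes add up to at most $160\ell$. By (\ref{b1}), their total $\mu$-mass in $J$ is at most $2\cdot160\ell+2\ell$. In the first case $J$ may also meet up to two spacings outside the run, each of $A$-mass at most $(1+\sqrt\ell)^2\leq4\ell$. Since $\phi\leq1$, these parts contribute at most $330\ell$ to $\int\phi^2d\mu$.

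\emph{Blocks with $|B|\geq32\ell$.} Both neighbors of such a block are large. The function $|m-\theta|$ is monotone on $J$. Let $B'$ be the neighbor on the side toward which it increases, using the same side for all $B$. By (\ref{b2}), $\log(\theta-t)$ varies by at most $36$ over $B\cup B'$. With $\Gamma=e^{36}$, either formula in (\ref{phi}) therefore gives
\[
\sup_B\phi\leq\Gamma\inf_{B'}\phi\leq\Gamma\,\frac{\mu(B')-\nu(B')}{\mu(B')}\leq2\Gamma\,\frac{\sqrt{\mu(B')}-\sqrt{\nu(B')}}{\sqrt{\mu(B')}} .
\]
By (\ref{b2}), $\mu(B)\leq72\mu(B')$. Thus
\[
\int_B\phi^2d\mu\leq288\,\Gamma^2\Big(\sqrt{\mu(B')}-\sqrt{\nu(B')}\Big)^2 .
\]
Each $B'$ is used at most once, so by (\ref{b3}) these blocks contribute at most $1152\,\Gamma^2\ell$. The lemma holds with $C_0=330+1152\,\Gamma^2$.
\end{proof}

\subsection*{The tube}

Divide $(0,t_0)$, apart from finitely many points, into finitely many open intervals on which $m$ is monotone. We call them \emph{pieces}. For each nonempty piece $P$ let
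\[
\theta_P^+=\sup\{\theta\geq0:\rho(P,m\vee\theta)\leq C_0\ell\},\qquad
\theta_P^-=\inf\{\theta\in[\sup P,\infty]:\rho(P,m\wedge\theta)\leq C_0\ell\}.
\]
The two sets contain $0$ and $\infty$ respectively. On $P$, put $m^+=m\vee\theta_P^+$ and $m^-=m\wedge\theta_P^-$. Then $t<m^-(t)\leq m(t)\leq m^+(t)$. This \emph{tube} has the following properties, for $\theta\in(0,\infty)$.

\begin{enumerate}[(T1)]
\item If $m^-\leq w\leq m^+$ on $P$, then $\rho(P,w)\leq2C_0\ell$.
\item If the set $P\cap\{m^+<\theta\}$ is nonempty, it is an interval whose interior is high at $\theta$.
\item If the set $P\cap\{m^->\theta\}$ is nonempty, it is an interval whose interior is low at $\theta$.
\end{enumerate}

For (T1), Fatou's lemma gives $\rho(P,m^\pm)\leq C_0\ell$, and the integrand for $w$ is at most the sum of those for $m^+$ and $m^-$.

In (T2) we have $\theta>\theta_P^+$, so the set equals $P\cap\{m<\theta\}$. This is an interval contained in $(0,\theta)$. Its interior $J$ satisfies $\rho(J,\theta)=\rho(P,m\vee\theta)>C_0\ell$. In particular $J$ is nonempty, and Lemma \ref{l3} applies.

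In (T3) we have $\theta<\theta_P^-$, so the set is the interval $P\cap\{m>\theta\}$. If $\theta<\sup P$, it contains $P\cap(\theta,\infty)$, and its interior is low by definition. Otherwise its cost exceeds $C_0\ell$, and Lemma \ref{l3} applies again.

\subsection*{From cost to Hellinger distance}

Let $w$ lie in the tube. Its cost is finite, $R\geq1$ on $(0,t_0)$, and $\lambda$ is integrable there by (\ref{t0}). Hence $\lambda_w$ is integrable on $(0,t_0)$, and $f_w$ is defined as in Lemma \ref{l1}(b).

\begin{lemma}\label{l4}
Suppose that $f_w$ extends to a function $g\geq0$ on $(0,\infty)$, with $\int g\leq1$, that is monotone as prescribed by a pattern $\sigma$. Then
\[
N\Delta(\sigma)\leq80\,\rho((0,t_0),w)+24\ell .
\]
\end{lemma}

\begin{proof}
For any lifetime density $\tilde f$ put
\[
H_t^2=\int_0^t\Big(\sqrt f-\sqrt{\tilde f}\Big)^2+\Big(\sqrt{S(t)}-\sqrt{\tilde S(t)}\Big)^2 .
\]
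By (\ref{hell}), $H^2(f,\tilde f)=\EE H_T^2$. For $t>s$, the contribution of the times after $s$ is at most $S(s)+\tilde S(s)$, and $\sqrt{\tilde S(s)}\leq\sqrt{S(s)}+H_s$. Therefore
\begin{equation}\label{stop}
H_t^2\leq H_s^2+2\sqrt{S(s)\tilde S(s)}\leq2H_s^2+3S(s).
\end{equation}
Taking $s=t_0$ gives
\begin{equation}\label{stop2}
H^2(f,\tilde f)\leq2\,\EE H^2_{T\wedge t_0}+3\,\PP(Y>t_0).
\end{equation}

Let $z=1-\int g$ and $\tilde f=g+\varepsilon\one_{(0,z/\varepsilon)}$. For small $\varepsilon>0$, this is a probability density that follows $\sigma$. Letting $\varepsilon\to0$, we see that $\Delta(\sigma)$ is bounded by the right side of (\ref{stop2}), with $H_t$ computed from $f_w$ and $S_w$ for $t\leq t_0$. For this $H_t$, differentiation gives
\[
H_t^2=\int_0^t\big(\sqrt\lambda-\sqrt{\lambda_w}\big)^2\sqrt{SS_w}.
\]
Up to the first time $s$ at which $S_w(s)=4S(s)$, we have $\sqrt{SS_w}\leq2S$. If there is such a time $s<t$, then $S(s)=(\sqrt{S(s)}-\sqrt{S_w(s)})^2\leq H_s^2$, and (\ref{stop}) gives $H_t^2\leq5H_s^2$. In all cases,
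\[
H_t^2\leq10\int_0^t\big(\sqrt\lambda-\sqrt{\lambda_w}\big)^2S\qquad(t\leq t_0).
\]
Since $h(t)=S(t)\PP(T\geq t)$, it follows that
\[
\Delta(\sigma)\leq20\int_0^{t_0}\big(\sqrt\lambda-\sqrt{\lambda_w}\big)^2h+3\,\PP(Y>t_0).
\]
Now use (\ref{risk}) and (\ref{t0}).
\end{proof}

\subsection*{Proof of part (a)}

Let $\hat K\leq k<K$. Take as pieces the $2K$ intervals of the pattern of $f$, intersected with $(0,t_0)$. We keep the empty ones in the list.

We maintain a division of the pieces into consecutive groups $Q_1,\dots,Q_{2p}$, and a function $w$ in the tube that is nonincreasing on the odd groups and nondecreasing on the even groups. Initially $p=K$, each group is a single piece, and $w=m$. We show that, as long as $p>k$, three consecutive groups can be merged by changing $w$ only on them.

For $1\leq j\leq2p-1$, put
\[
c_j=\inf_{Q_j\cup Q_{j+1}}m^+\quad(j\text{ odd}),\qquad c_j=\sup_{Q_j\cup Q_{j+1}}m^-\quad(j\text{ even}),
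\]
with $\inf\emptyset=\infty$ and $\sup\emptyset=0$.

Suppose first that every odd-numbered $c_j$ is strictly smaller than each of its neighbors. Choose levels $\theta_j\in(0,\infty)$, above $c_j$ for odd $j$ and below $c_j$ for even $j$, with the same strict inequalities between neighbors. By (T2) and (T3), there are intervals $J_j$, each contained in $Q_j$ or in $Q_{j+1}$, such that
\[
J_j\text{ is high at }\theta_j\text{ and }w<\theta_j\text{ on }J_j\quad(j\text{ odd}),\qquad
J_j\text{ is low at }\theta_j\text{ and }w>\theta_j\text{ on }J_j\quad(j\text{ even}).
\]
The interval $J_j$ lies to the left of $J_{j+1}$. This is clear unless both are in $Q_{j+1}$, and in that case it follows from the direction in which $w$ is monotone on $Q_{j+1}$. So the $J_j$ form a chain of alternating certified descents and ascents. This gives $\hat K\geq p>k$, a contradiction.

Hence some odd $j$ satisfies $c_j\geq c_{j+1}$ or $c_j\geq c_{j-1}$. In the first case, replace $w$ by
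\[
w\vee c_j\ \text{ on }Q_j,\qquad c_j\ \text{ on }Q_{j+1},\qquad w\wedge c_j\ \text{ on }Q_{j+2}.
\]
The new function is nonincreasing on the union of the three groups. It stays in the tube, because $c_j\leq m^+$ on $Q_j\cup Q_{j+1}$ and $c_j\geq c_{j+1}\geq m^-$ on $Q_{j+1}\cup Q_{j+2}$. In the second case, use $w\wedge c_j$, $c_j$ and $w\vee c_j$ on $Q_{j-1}$, $Q_j$ and $Q_{j+1}$. This is nondecreasing on their union and stays in the tube for the same reason. In either case we merge the three groups, and $p$ decreases by one.

After $K-k$ merges we have $p=k$. A group formed by $s\geq1$ merges contains $2s+1\leq3s$ pieces, so $w$ differs from $m$ on at most $3(K-k)$ pieces. By (T1),
\[
\rho((0,t_0),w)\leq6C_0(K-k)\ell .
\]
Define $w$ at the finitely many omitted points by one-sided limits. By Lemma \ref{l1}(b), $f_w$ is nondecreasing on the odd groups and nonincreasing on the even ones. Extend it by zero after $t_0$, adding $[t_0,\infty)$ to the last group. It is then monotone as prescribed by a pattern of order $k$. Lemma \ref{l4} and $\ell\leq18L$ give (\ref{main}).

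\subsection*{Proof of part (b)}

Let $\sigma$ be a pattern of order $k$ that is not rejected. Now form the pieces by cutting $(0,t_0)$ at the points of $\sigma$ and at those of the pattern of $f$. There are at most $2(K+k)$ pieces. Below, $s$ and $t$ range over the points of the pieces within one interval $(a,b)$ of $\sigma$.

\emph{Falling intervals.} We claim that $m^-(s)\leq m^+(t)$ for $s\leq t$. Otherwise $m^-(s)>\theta>m^+(t)$ for some $\theta$ and some $s<t$. The intervals given by (T3) and (T2) contain $s$ and $t$ respectively, and they are disjoint because $m^-\leq m^+$. Their interiors form a certified ascent in $(a,b)$, which is impossible. Hence
\[
w(s)=\inf_{t\geq s}m^+(t)
\]
is nondecreasing and lies in the tube.

\emph{Rising intervals.} In the same way, the absence of a certified descent gives $m^+(s)\geq m^-(t)$ for $s\leq t$. Hence
\[
w(t)=\inf_{s\leq t}m^+(s)
\]
is nonincreasing and lies in the tube. Moreover $w\geq b$. Indeed, if $m^+(s)<\theta<b$, then (T2) gives an interval inside $(a,\theta)$ that is high at $\theta$. The interval $(\theta,b)$ is low at $\theta$ by definition, and together they would form a certified descent.

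By Lemma \ref{l1}(b), $f_w$ is monotone on $(0,t_0)$ as $\sigma$ prescribes. If $t_0$ lies inside a rising interval $(a,b)$, extend $f_w$ to $[t_0,b)$ by the constant
\[
f_w(t_0-)=\frac{S_w(t_0)}{w(t_0-)-t_0}\leq\frac{S_w(t_0)}{b-t_0}.
\]
Everywhere else after $t_0$, extend it by zero. The extension is monotone as $\sigma$ prescribes and has integral at most one. By (T1), $\rho((0,t_0),w)\leq4C_0(K+k)\ell$, and Lemma \ref{l4} completes the proof. \qed

\section{Proof of Proposition \ref{p3}}\label{ap3}

\subsection*{Proof of part (a)}

The total variation distance between the laws of two samples of size $N$ is at most their Hellinger distance, which is at most $\sqrt N\,H(f,\tilde f)$. Take the infimum over the densities $\tilde f$ in the hypothesis.

\subsection*{Proof of part (b)}

Choose $\tau>0$ with $\PP(T\geq\tau)\geq1/2$. Put $b=(1-2a)/2$ and $n=\lceil N/(b\log N)\rceil$. Divide $(0,\tau)$ into $n$ consecutive triples of cells, all cells having length $\tau/(3n)$. Call the middle cell of a triple a \emph{site}.

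Let $f_0$ be uniform on $(0,\tau)$ with the first $k-1$ sites removed. It has $k$ modes, and for large $N$ it gives each remaining site a probability $p\leq1/(2n)$. Put $s=K-k$. For large $N$ we can form $s$ disjoint collections of $r$ remaining sites each, with $r\geq n/(2s)$. Let $\omega$ consist of one site drawn uniformly from each collection, independently. Let $f_\omega$ be uniform on the support of $f_0$ with these sites removed. Then $K(f_\omega)=K$.

\emph{Separation.} Let $\tilde f$ follow a pattern of order $k$. Of the $K-1$ triples whose site has been removed, at least $s$ contain none of the $k-1$ points $a_2,a_4,\dots,a_{2k-2}$ in their interior. On each of these triples, (\ref{valley}) applies with $v^2=1/\tau$. Hence, at $f_\omega$,
\[
\Delta_k\geq\frac12\cdot s\cdot\frac1{6n}\geq\frac{b\,s\log N}{24N}
\]
for large $N$.

\emph{Indistinguishability.} The censored data can be generated from the lifetimes and the known $G$, so it suffices to consider the lifetimes. Their likelihood ratio with respect to $f_0$ is
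\[
\mathcal L_\omega=(1-sp)^{-N}\one_{\{\text{no lifetime falls in a site of }\omega\}}.
\]
For large $N$ we have $(1-sp)^2\geq1/2$. If $\omega$ and $\omega'$ share $j$ sites, then
\[
\EE_0\,\mathcal L_\omega\mathcal L_{\omega'}=\Big(\frac{1-2sp+jp}{(1-sp)^2}\Big)^N\leq e^{2Njp}\leq N^{bj}.
\]
For independent $\omega$ and $\omega'$, the number $j$ is binomial with parameters $s$ and $1/r$. So the average $\bar{\mathcal L}$ of the $\mathcal L_\omega$ satisfies
\[
\EE_0\bar{\mathcal L}^2\leq\Big(1+\frac{N^b}r\Big)^s\leq\exp\Big(\frac{2s^2N^b}n\Big)\leq\exp\big(2bN^{-b}\log N\big)\longrightarrow1 .
\]
By the Cauchy--Schwarz inequality, the power of a level $\alpha$ test, averaged over $\omega$, is at most $\alpha+(\EE_0\bar{\mathcal L}^2-1)^{1/2}$. This proves (b).

\subsection*{Proof of part (c)}

Use the same cells. Let $f_0$ be uniform on $(0,\tau)$, and put $p=1/(3n)$. Let $f_i$ equal $2f_0/(1+p)$ on the $i$th site and $f_0/(1+p)$ elsewhere. Each $f_i$ is unimodal. Against a nonincreasing $\tilde f$, pair each point of the site with the corresponding point of the preceding cell. As in (\ref{valley}), this gives
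\[
\Delta((0))\geq\frac{(\sqrt2-1)^2\,p}{4(1+p)}
\]
at $f_i$, which is of order $\log N/N$.

For one lifetime, the product of the likelihood ratios of $f_i$ and $f_j$ has $f_0$-expectation $(1+2p)/(1+p)^2\leq1$ if $i\neq j$, and $(1+3p)/(1+p)^2\leq1+p$ if $i=j$. The average likelihood ratio of the sample therefore has second moment at most $1+e^{Np}/n\leq1+N^{b/3}/n$, which tends to $1$. We conclude as in (b). \qed

\section{Proof of Proposition \ref{p4}}\label{ap4}

Let $\varepsilon=10^{-3}\sqrt{\log N/N}$ and
\[
\psi(x)=\varepsilon\,\max\big\{|x-\tfrac12|,\,N^{-2/3}\big\}^{-1/2}\,\one_{\{|x-1/2|\leq N^{-1/3}\}} .
\]
Then $\sup\psi=\varepsilon N^{1/3}\to0$. Let $f_N$ be the density on $(0,1)$ proportional to $1-\psi$. It has two modes.

\subsection*{Distance from unimodality}

A unimodal $\tilde f$ is nondecreasing on $(0,1/2)$ or nonincreasing on $(1/2,1)$. By symmetry, consider the second case. Since $f_N$ is nondecreasing on $(1/2,1)$, the function $\chi=\sqrt{f_N}-\sqrt{\tilde f}$ satisfies
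\[
|\chi(x)-\chi(y)|\geq\big|\sqrt{f_N(x)}-\sqrt{f_N(y)}\big|\geq\tfrac12|\psi(x)-\psi(y)|
\]
on that interval. With all integrals taken over $(1/2,1)$,
\[
\int\chi^2\geq\iint(\chi(x)-\chi(y))^2\,dx\,dy\geq\frac14\Big\{\int\psi^2-2\Big(\int\psi\Big)^2\Big\}\geq\frac{\varepsilon^2}4\Big(\frac{\log N}3-8N^{-1/3}\Big).
\]
Thus $N\Delta_1\geq c\log^2N$ for large $N$. Proposition \ref{p2} with $\beta=1/N$ gives $\PP(\hat K\geq2)\to1$.

\subsection*{Behavior of $W_N$}

For a pair $i,j$, let $u=x_j-x_i$ and let $\bar\psi$ be the mean of $\psi$ over $(x_i,x_j)$. Passing from the $X$-sample to the $U$-sample changes each ratio $(x_l-x_i)/u$ by at most $\bar\psi/(1-\bar\psi)\leq2\bar\psi$. Hence
\[
|W_{ij}(X)-W_{ij}(U)|\leq7\sqrt{j-i}\;\bar\psi,\qquad
\bar\psi\leq\min\Big\{\varepsilon N^{1/3},\ \frac{4\varepsilon\sqrt{u\wedge N^{-1/3}}}u\Big\}.
\]
With probability tending to one, $j-i\leq2Nu+N^{1/4}$ for all pairs. This follows from Bernstein's inequality and a union bound over the intervals with endpoints in $N^{-1}\mathbb Z$, since $f_N\leq3/2$ for large $N$. On this event, uniformly in the pair,
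\begin{equation}\label{diff}
|W_{ij}(X)-W_{ij}(U)|\leq0.04\sqrt{\log N}\,\min\big\{1,(N^{1/3}u)^{-1/2}\big\}+o(1).
\end{equation}
The difference is therefore $o(1)$ if $u\geq N^{-1/6}$. It is zero if $(x_i,x_j)$ misses the support of $\psi$.

For all remaining pairs, $(x_i,x_j)$ lies within $2N^{-1/6}$ of the median $1/2$. With probability tending to one, their indices lie between $i_0=\lfloor N/2-4N^{5/6}\rfloor$ and $j_0=\lceil N/2+4N^{5/6}\rceil$. After an affine rescaling, the uniform order statistics strictly between these two fixed indices are distributed as an ordered uniform sample of size $j_0-i_0-1$. The result quoted from \cite{DW} then gives, uniformly over these pairs,
\[
|W_{ij}(U)|\leq\gamma\Big(\frac{j-i}{j_0-i_0}\Big)+O_{\PP}(1).
\]
On the other hand, for large $N$,
\[
\gamma\Big(\frac{j-i}{N+1}\Big)-\gamma\Big(\frac{j-i}{j_0-i_0}\Big)\geq\frac{\log\{(N+1)/(j_0-i_0)\}}{\sqrt{2\log(e(N+1))}}\geq0.1\sqrt{\log N}.
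\]
Together with (\ref{diff}), this shows that the terms of $W_N(X)$ from the remaining pairs are at most $-0.06\sqrt{\log N}+O_{\PP}(1)$. Since $W_N(U)\geq-\gamma(1)=-\sqrt2$, we conclude that $W_N(X)\leq W_N(U)+o_{\PP}(1)$. \qed

\end{document}
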